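# LOWER BOUNDS FOR MINIMISATION UNDER THE POLYAK–ŁOJASIEWICZ CONDITION IN SIX AND SEVEN DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Consider a differentiable function $f$ on $\mathbb R^d$ such that, for all $x,x'$,

$$\|\nabla f(x)-\nabla f(x')\|\le R\|x-x'\|,\tag{A}$$

$$f^*=\inf f>-\infty,\tag{B}$$

$$\|\nabla f(x)\|^2\ge 2r[f(x)-f^*],\qquad r>0.\tag{C}$$

Put $\kappa=R/r$. A *method* is given $R,r$ and an initial point $x^0$, and evaluates $f$ and $\nabla f$ at successive points. These points may depend in any way on earlier answers and on random numbers. Let $N_d(\kappa,\delta)$ be the least number of evaluations with which some method, for every such $f$ and $x^0$, finds with probability at least $1/2$ a point satisfying

$$f(x)-f^*\le\delta\,[f(x^0)-f^*].$$

Polyak's theorem on the gradient method ([1], Theorem 4) gives

$$N_d(\kappa,\delta)\le\lceil\kappa\ln(1/\delta)\rceil .\tag{1}$$

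Its numerical constant was improved in [2], [3]. Yue, Fang and Lin [4] showed that deterministic methods cannot improve the order of (1), using examples whose dimension grows like $\kappa\ln(1/\delta)$.

In fixed dimension, most work concerns the search for a point with small gradient, without condition (C); see [5]–[7]. For that problem the gradient method was recently shown to be optimal among randomised methods for $d\ge7$ [8], and optimal up to logarithmic factors for $d\ge6$ [9]. The special role of these two dimensions was discovered in those papers. Their statements do not bound $N_d$ from below, since (C) restricts the class of functions severely. For example, it excludes every saddle point.

We prove that, for large $\kappa$ and small $\delta$, estimate (1) is exact in order for every $d\ge7$. For $d=6$ it is exact to within a factor $O((\ln\ln\kappa)^6)$. Both results cover randomised methods and retain the full factor $\ln(1/\delta)$. The second also reduces the logarithmic loss of [9] to a power of an iterated logarithm.

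Hiding the minimum at the end of a random path is an idea of Aldous [10]. Hidden valleys in smooth functions are used in [5], [6], and [6] connects them with the unpredictable paths of [11]. Our guiding curve, a sum of independent contributions from all scales, follows the pattern of [11], [12]. The proofs below use no results from these works.

We begin with a general theorem which reduces the analysis of a whole method to that of one evaluation. Conditional expectations are taken with respect to regular conditional distributions.

**Theorem 1.** *Let $f$ be a random differentiable function and let $\mathcal F_0\subset\dots\subset\mathcal F_I$ be $\sigma$-algebras. Let $S_0=\mathbb R^d,S_1,\dots,S_I$ be random closed sets, with $S_i$ determined by $\mathcal F_i$, and put $\nu(x)=\max\{i:x\in S_i\}$. Suppose that for each $i$ there is a provisional answer, determined by $x$ and $\mathcal F_i$, which equals $(f(x),\nabla f(x))$ whenever $\nu(x)\le i$. Suppose also that*

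$$\mathbf E[(\nu(x)-i)_+\mid\mathcal F_i]\le B\qquad\text{for all }x,i.\tag{2}$$

*Then the points $x^1,\dots,x^N$ examined by any method satisfy $\mathbf E\max_n\nu(x^n)\le6BN$.*

*Proof.* Fix the random numbers of the method and put $\pi_i(x)=\mathbf P(\nu(x)>i\mid\mathcal F_i)$. Let $i_0=0$, and let $i_n$ be the least $i\ge\max\{i_{n-1},\nu(x^n)\}$ for which $\sum_{l\le n}\pi_i(x^l)\le1/2$.

Given $\mathcal F_i$, simulate the method and these indices, using the provisional answers and ignoring the sets $S_j$ with $j>i$. Denote the simulated points by $\hat x^l$. Let $H_{n,i}\in\mathcal F_i$ be the event that the simulated $i_n$ equals $i$. The two runs agree as long as the examined points have $\nu\le i$. Hence

$$\{i_n=i\}=H_{n,i}\cap\{\nu(\hat x^l)\le i\text{ for all }l\le n\},$$

and $x^{n+1}=\hat x^{n+1}$ on this event. On $H_{n,i}$ the second event on the right has conditional probability at least $1/2$. Thus $\sum_i\mathbf P(H_{n,i})\le2$.

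For an $\mathcal F_i$-measurable point $x$, both $(\nu(x)-i)_+$ and $\sum_{j\ge i}\pi_j(x)$ have conditional expectation at most $B$. Replacing $\{i_n=i\}$ by $H_{n,i}$ and summing over $i$, we obtain

$$\mathbf E(\nu(x^{n+1})-i_n)_+\le2B,\qquad \mathbf E\sum_{j\ge i_n}\pi_j(x^{n+1})\le2B.$$

If $i_{n-1}\le j<i_n$, then either $j<\nu(x^n)$ or $\sum_{l\le n}\pi_j(x^l)>1/2$. Therefore

$$\max_n\nu(x^n)\le i_N\le\sum_{n=1}^N\Big[(\nu(x^n)-i_{n-1})_++2\sum_{j\ge i_{n-1}}\pi_j(x^n)\Big].$$

Taking expectations completes the proof. ∎

Our main result is the following.

**Theorem 2.** *There are absolute constants $c,\delta_0,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\delta\le\delta_0$,*

$$N_d(\kappa,\delta)\ge c\,\kappa\ln\frac1\delta\quad(d\ge7),\qquad\qquad N_6(\kappa,\delta)\ge\frac{c\,\kappa}{(\ln\ln\kappa)^6}\ln\frac1\delta .$$

*These bounds remain true for functions with a unique minimum point.*

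*Note.* The functions will have about $\ln\ln\kappa$ nested scales. Losing a constant factor at each scale would cost a power of $\ln\kappa$. Theorem 1 allows us to treat all scales together.

Let $m=d-1\in\{5,6\}$. Write $x=(z,y)$, where $y=(\bar y,y_m)\in\mathbb R^{m-1}\times\mathbb R$. The signs $\lesssim,\gtrsim,\asymp$ and the letter $C$ refer to absolute constants. Whenever a parameter passes from one value to another on an interval, it does so by an affine copy of one fixed smooth monotone function which is constant near both ends.

Call a function *regular* in a region if its gradient there has norm $\gtrsim1$ and local Lipschitz constant $\lesssim1$. Call it *rising* at a point if its derivative along some vector $(1,v)$, $\|v\|\lesssim1$, is non-negative. This is equivalent to $\partial_zf\ge-C\|\nabla_yf\|$. Both properties survive a shear $y\mapsto y-vz$ with bounded $v$.

Let $\phi(t)$ equal $1$ for $t\le0$, $\cos^2(\pi t/2)$ on $[0,1]$, and $0$ for $t\ge1$. A *box* with wall $w$ and half-widths $b_j\ge w$ is the function $\prod_j\phi((|y_j|-b_j)/w)$. Let $T_w$ be the box with all $b_j=w$. It vanishes for $\|y\|\ge4.9w$ and is non-increasing along rays. Since $|\phi'|\ge1-\phi$ where $\phi\ge1/4$, its radial derivative satisfies

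$$-\partial_{\rm rad}T_w\gtrsim(1-T_w)/w\qquad\text{where }T_w\ge1/4.\tag{3}$$

A *tube* is a function

$$D(z,y)=A\,T_w(y-\gamma)+(2z-A)\,T_{w'}(y-\gamma),$$

$$1\le w'\le w,\qquad 0\le A\lesssim w^2,\qquad w'\lesssim2z-A\lesssim w'^2 .$$

Here $A$ is constant, while $w,w',\gamma$ are functions of $z$ with first derivatives $O(1)$ and second derivatives $O(1/w)$. The tube $2zT_w(y-\gamma)$ is called *single*.

**Lemma 1.** *For a tube $D$, the function $z-D$ is regular. It is rising wherever $2z-D\ge w$.*

*Proof.* The bounds on the coefficients give bounded second derivatives. Let $\varrho\ge0$ be the radial derivative of $z-D$ about $\gamma$. The derivative along $(1,\dot\gamma)$ is

$$1-2T_{w'}+O(\varrho).$$

If $1/4\le T_{w'}\le3/4$, then $\varrho\gtrsim1$ by (3). Otherwise $|1-2T_{w'}|\ge1/2$. This proves regularity.

The same expression shows that the function is rising where $T_{w'}\le1/2$. Elsewhere $T_w\ge T_{w'}\ge1/2$, and (3) gives $\varrho\gtrsim(2z-D)/w$. ∎

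We now construct a random valley. With a number $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant, associate

$$\rho=s^{3/4},\qquad\omega=s^{1/2}=\rho^{2/3},\qquad u=\rho^{9/10},\qquad\varepsilon=(\ln\ln s)^{-6/5}.$$

A *chain* with origin $s_1\ge s_0$ and threshold $\sigma\ge s_1$ will be a random function $D(z,y)$ on $z\ge s_1$. It consists of *terraces* beginning at $s_1<s_2<\cdots$, followed by an *end tube*. The chain follows the guide

$$X(z)=\sum_{l,j}\varepsilon(jl)\,\big(l(jl)^3\big)^{1/5}\,(1-|z/l-j|)_+\,U_{l,j}.$$

The $U_{l,j}$ are independent and uniform in $[-1,1]^m$. The sum is over powers of two $l$ and integers $j\ge2$ with $(j-1)l\ge s_1$ and $l\ge(jl)^{3/4}$. Summing geometric series gives

$$\|\dot X(z)\|\lesssim\varepsilon(z),\qquad\|X(z)\|\lesssim\varepsilon(z)z^{4/5}.\tag{4}$$

Terrace $k$ has an affine axis $c_k(z)$ with slope $v_k$, and $c_1=0$. To describe it, take the parameters belonging to $s=s_k$, put $t=z-s$, and measure $y$ from $c_k(z)$. Its contribution to $D$ is

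$$2s\,\theta(t)P(t,y)+2s\,(1-P)\,T_{\omega/8}(y-\gamma(t))\,\mathbf 1_{t\ge\tau}+D^\circ(t,y),\tag{5}$$

with the terms defined in 1–4 below. All new random choices are independent.

1\. *The body* is the first term of (5). Let $\chi$ pass from $0$ to $1$ on $[u,2u]$, and let $\theta$ pass from $1$ to $0$ on $[3.5\rho,4\rho]$. Put $P=1-(1-P')(1-P'')$. The box $P'$ has wall $\omega$ and all half-widths $\omega+\chi t^{4/5}$. The flat box $P''$ has wall $\omega/2$, half-widths $\omega/2+\chi t\rho^{-1/6}$ in $\bar y$, and half-width $\omega/2$ in $y_m$. Thus $P=T_\omega$ for $t\le u$.

2\. *The inner valley* is $D^\circ$. For $t\le2u$ it is $2tT_w(y)$, where $w$ passes from $\omega$ to $\sqrt{2u}$ on $[\omega,u]$. Choose $\sigma^\circ$ uniformly in $[2\rho,3\rho]$. If $2u\ge s_0$, continue $D^\circ$ as a chain with origin $2u$ and threshold $\sigma^\circ$. Otherwise continue the tube unchanged, and call the terrace a *leaf*. By the time $\sigma^\circ+u$, the function $D^\circ$ is a single tube of width $\asymp\sqrt\rho$ resting at some point $e=(\bar e,e_m)$; see 5.

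3\. *The exit.* Choose $\tau$ uniformly in $[\sigma^\circ+3u,\sigma^\circ+4u]$, and $\zeta$ uniformly in $[\rho^{5/6}/2,\rho^{5/6}]^{m-1}$. Choose $v_{k+1}$ uniformly in

$$\{v:\|v-v^*\|_\infty\le2\varepsilon,\ |v_m-v_{k,m}|\ge\varepsilon\},\qquad v^*=\frac{X(s)-c_k(s+2.5\rho)}{2.5\rho}.$$

Its density is $O(\varepsilon^{-m})$, and its first $m-1$ coordinates are uniform in a cube. Move the centre $\gamma$ of the inner tube to $(\bar e,0)$ on $[\tau-2u,\tau-u]$, and then to $(\zeta,0)$ on $[\tau-u,\tau]$. Afterwards put

$$\gamma(t)=(\zeta,0)+(v_{k+1}-v_k)\,\omega\,\vartheta((t-\tau)/\omega).$$

Here $\vartheta$ is a fixed smooth non-decreasing function with $\vartheta(a)=0$ for $a\le0$ and $\vartheta(a)=a$ for $a\ge1$. The line followed for $t\ge\tau+\omega$ is the next axis $c_{k+1}$.

4\. *The junction.* On $[\tau+u,\tau+2u]$ the widths of the last two terms of (5) both pass to $\sqrt{s_{k+1}}$, where $s_{k+1}=s+\tau+2u$. These two terms then end. The body continues until $t=4\rho$.

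5\. *The end tube.* If $s_{k+1}\le\sigma$, the next terrace begins. Otherwise continue the single tube of width $\sqrt{s_{k+1}}$ along $c_{k+1}$ for a length $3\rho$. During a further length $2\rho$, bring it smoothly to rest at $c_{k+1}(s_{k+1}+4\rho)$ by slowing the argument of $c_{k+1}$ according to a fixed rescaled profile.

An inner terrace has parameter $s^\circ\le3s^{3/4}$, so the recursion terminates.

**Lemma 2.** *For $s_1\le z\lesssim\sigma$, a chain has the following properties.*

*(a) $0\le D\le2z$. The function $z-D$ is regular, and it is rising wherever $2z-D\ge8z^{3/4}$.*

*(b) The support of $D(z,\cdot)$ lies in $\|y\|\le z^{4/5}$ and has measure $\lesssim z^{3(m-1)/4}$.*

*(c) Counting all levels, there are $\gtrsim\sigma-s_1$ leaves. Their initial coordinates $z$ differ by at least $1$.*

*Proof.* Let $\eta_k$ be the norm of the vector $v^*$ of terrace $k$, so that $\|v_{k+1}\|\le\eta_k+5\varepsilon_k$. We have

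$$c_{k+1}(s_{k+1}+2.5\rho_{k+1})=c_k(s_k+\tau)+(\zeta,0)+(2u+2.5\rho_{k+1})v_{k+1},$$

and $|\tau-2.5\rho|\le\rho/2+4u$. For large $s_0$, these relations and (4) give

$$\eta_{k+1}\le\tfrac14\|v_k\|+\tfrac14\|v_{k+1}\|+C\varepsilon_k.$$

Since $v_1=0$, $\eta_1=0$ and $\varepsilon_{k+1}/\varepsilon_k$ is close to $1$, induction yields

$$\|v_k\|\lesssim\varepsilon_k,\qquad\|c_k(z)-X(z)\|\lesssim\varepsilon_k\rho_k\quad\text{for }|z-s_k|\lesssim\rho_k.\tag{6}$$

The constants in (4) and (6) do not depend on $s_0$.

Proceed by induction on the depth of the recursion. By (b), the inner chain lies inside $\{P'=1\}$. The first movement in 3 stays there, and the second takes place inside $\{P''=1\}$. Thereafter the inner tube lies inside $\{T_{\omega/8}=1\}$. Hence (b) for the outer chain follows from (4), (6) and the sizes of the boxes.

The second term of (5) vanishes for $t\le\tau+\omega$. It never meets the support of $P'$: the centre begins at distance $\asymp\rho^{5/6}$ from the axis, and its velocity in $y_m$ is comparable to its whole velocity. For the same reason, where this term meets the wall of $P''$, the function $P$ depends only on $y_m$.

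From $t=\tau+u$ onwards, the two axes are separated in $y_m$ by at least $\varepsilon u$, which is much larger than $\rho^{4/5}$. The old body ends before the next exit begins or the end tube slows down. It is therefore disjoint from everything that follows.

On $[0,u]$ and in the junction we have tubes. They join with continuous first derivatives, and Lemma 1 applies to them and to the end tube. On the rest of the terrace write (5) as $2s\Phi+D^\circ$.

Outside the support of $D^\circ$, the function $z-2s\Phi$ has bounded second derivatives, because $s=\omega^2$. Moreover, $\Phi$ is non-increasing along a bounded vector $(1,v)$. Away from the exit tube take $v_j=C\operatorname{sign}y_j$. Near that tube suppose, by symmetry, that it moves towards $y_m>0$. Take $v=\dot\gamma$ where $y_m\ge\gamma_m$, and replace the last coordinate of this vector by zero elsewhere. Both $P$ and $T_{\omega/8}$ are then non-increasing. So $z-2s\Phi$ has derivative at least $1$ along $(1,v)$, and is regular and rising.

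Near the support of $D^\circ$ we have $\Phi=1$ and

$$z-D=-s+(t-D^\circ),\qquad 2z-D<8\rho.$$

Descending through the levels, we find that near each point $z-D$ is one of the functions already examined, up to a constant, a translation and a shear. The slope of this shear is a sum of slopes $v_k$, one from each level. At each level $\ln\ln s$ decreases by at least $1/5$. By (6) the sum is $\lesssim\sum_jj^{-6/5}<\infty$. This proves (a) with constants independent of the depth.

Finally, the inner terraces cover all but a fraction $4\rho^{-1/10}$ of $[s_k,s_{k+1}]$. Products of the factors $1-4\rho^{-1/10}$ along nested terraces are bounded away from zero. Each leaf has length between $1$ and an absolute constant, which gives (c). ∎

We reveal the random choices in the order of increasing $z$. At the start of terrace $k$, reveal the coefficients $U_{l,j}$ of its chain with $(j-1)l\le s_k$. Its whole body, and $D^\circ$ up to $t=2u$, are then known. At each possible start of an inner terrace, reveal only whether $\sigma^\circ$ has been passed. Once it has, reveal $\sigma^\circ,\tau,\zeta,v_{k+1}$. For a leaf, reveal these four quantities just after its start.

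Let $\mathcal F_i$ be the information at the start of leaf $i$, and let $z^{(i)}$ be the coordinate of that start. Put

$$\Lambda=\max\Big\{1,\ \sup_{s_0\le s\le\sigma}\varepsilon^{-m}\rho^{(5-m)/6}\Big\}.$$

Thus $\Lambda\lesssim1$ for $m=6$, and $\Lambda=(\ln\ln\sigma)^6$ for $m=5$.

**Lemma 3.** *Let $x=(z,y)$ and $\ell=z-z^{(i)}\ge1$. Disregard the outermost end tube from the time it begins to slow down. Given $\mathcal F_i$, the probability that $x$ belongs to the support of a term not yet known is $\lesssim\Lambda/\ell$.*

*Proof.* For terrace $k$ put $a=t-\tau$. Let $Q(a)$ be the union of the cube of half-width $C(\omega+a^{4/5})$ and the parallelepiped with half-widths $C(\omega+a\rho^{-1/6})$ in $\bar y$ and $C\omega$ in $y_m$. In the coordinates of its chain, define

$$E_k=\{(z,y):\ \omega\le a\le5\rho,\ \ y-c_{k+1}(z)\in Q(a)\}.$$

This set contains the exit for $a\ge\omega$, the junction, and either the next body or the straight part of the end tube.

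Consider the nested terraces containing leaf $i$, including the leaf itself. It suffices to examine three possibilities for each of them.

1\. *The point lies in $E_k$, where $k$ is the current terrace.* Given $\mathcal F_i$, the threshold $\sigma^\circ$ is uniform on a final part of $[2\rho,3\rho]$. Let $\Delta$ be the length of this part plus $u$. Then $\tau$ has density $O(1/\Delta)$, and the exit is at most $C\Delta$ ahead of the current leaf. Hence $\ell\lesssim\Delta+a$. The variables $\tau,\zeta,v_{k+1}$ are conditionally independent.

If $a\le\rho^{5/6}$, then $Q(a)$ has diameter $O(\omega)$. Given $v_{k+1}$, the last coordinate of $x$ confines $\tau$ to an interval of length $O(\omega/\varepsilon)$. The others then confine $\zeta$ to a cube of side $O(\omega)$. The probability is

$$\lesssim\frac{\omega}{\varepsilon\Delta}\,\rho^{-(m-1)/6}\le\frac\Lambda\Delta .$$

If $a>\rho^{5/6}$, then $a\asymp a_0$, where $a_0=|y_m-c_{k,m}(z)|/\varepsilon$. This restriction on $\tau$ has probability $\lesssim\min\{1,a_0/\Delta\}$. The measure of $Q(a)$ is $\lesssim a^{m-1}\rho^{(5-m)/6}$. Given $\tau$ and $\zeta$, the restriction on $v_{k+1}$ therefore has probability $\lesssim\Lambda/a_0$. The product is $\lesssim\Lambda/(\Delta+a_0)$.

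In both cases the probability is $\lesssim\Lambda/(\ell+u)$, and it vanishes unless $\ell\le9\rho$.

2\. *The point lies in the inner tube, between the start of its slowing down and the time $\tau+\omega$.* For a leaf we include the whole inner tube. This case requires $\ell\le4\rho$.

Suppose that the terrace is not a leaf. The first $m-1$ coordinates of the centre depend affinely on the last slope of the inner chain and on $\zeta$. Either the former has coefficient $\gtrsim\rho^{3/4}$, or the latter has coefficient at least $1/2$. The coefficients do not depend on these two variables. The width is $O(\sqrt\rho)$, so the probability is

$$\lesssim(\varepsilon\rho^{1/4})^{-(m-1)}+\rho^{-(m-1)/3}\lesssim\Lambda/\rho\lesssim\Lambda/(\ell+u).$$

For a leaf the same bound is trivial, since $\rho\lesssim1$.

3\. *The point lies in $E_{k'}$ for a later terrace of the same chain.* Use the coordinates of that chain. Condition on its whole guide and on the choices preceding terrace $k'$. The calculation in 1, now with $\Delta\asymp\rho_{k'}$, gives the bound $C\Lambda z^{-3/4}$. Only $O(1)$ terraces begin close enough to $z$ to matter. By (6) the total probability is therefore

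$$\lesssim\Lambda z^{-3/4}\,\mathbf P\big(\|y-X(z)\|\le C\varepsilon(z)z^{3/4}\mid\mathcal F_i\big).$$

This is $\lesssim\Lambda/\ell$ if $\ell\lesssim z^{3/4}$. Otherwise choose a power of two $l\in(\ell/8,\ell/4]$, and let $j$ be an integer nearest to $z/l$. The vector $U_{l,j}$ occurs in the guide and has not been revealed. Its coefficient in $X(z)$ is $\gtrsim\varepsilon(z)(\ell z^3)^{1/5}$. The last probability is thus $\lesssim(z^{3/4}/\ell)^{m/5}$, and we again obtain $C\Lambda/\ell$.

It remains to sum over the nested terraces, whose lengths satisfy $\rho^\circ\le(3\rho)^{3/4}$. In cases 1 and 2, the levels with $u\ge\ell$ contribute at most a geometric series with sum $O(\Lambda/\ell)$. Only $O(1)$ levels have $u<\ell\le9\rho$. Case 3 requires $\ell$ to lie between the $\rho$ of the current terrace and four times that of the enclosing terrace, if there is one. This too occurs at $O(1)$ levels. ∎

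*Proof of Theorem 2.* First let $d\in\{6,7\}$, and let $K$ be large. We join chains of decreasing slope, modify the result so that (C) holds everywhere, and repeat it near its minimum.

1\. *Joining the chains.* Put

$$J=\lfloor\tfrac1{20}\log_2K\rfloor,\qquad\lambda_p=2^{-p},\qquad z_0=50K,\qquad z_{p+1}=z_p+3\lambda_pK,$$

$$\lambda=\lambda_J,\qquad\bar z=z_J+\lambda K,\qquad Z=\bar z+\lambda/2.$$

Let $b(z)=z$ on $[K,z_0]$. For $p<J$, let $b'=\lambda_p$ on the *stage* $[z_p,z_p+2\lambda_pK]$. Let $b'$ pass to $\lambda_{p+1}$ on the remaining *link*, which ends at $z_{p+1}$. Put $b'=\lambda$ on $[z_J,\bar z+1]$. On both sides of $[K,\bar z+1]$, let $b'$ pass to zero within unit length. Then $b\asymp K$ everywhere.

Put $a_0=0$, and choose $a_1,\dots,a_J$ independently, with $a_p$ uniform in $[-\lambda_pK/8,\lambda_pK/8]^m$. On stage $p$ define

$$D(z,y)=\lambda_p^2D_p\big(b(z)/\lambda_p^2,\ (y-a_p)/\lambda_p\big).$$

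The $D_p$ are independent chains, with origin $b(z_p)/\lambda_p^2$ and threshold greater by $K$. Their outermost terraces have $K^{3/4}\lesssim\rho\lesssim K^{0.825}$. Each chain therefore comes to rest within its stage.

Elsewhere put $D=2b(z)T_w(y-\gamma)$, with $w\asymp\sqrt K$. On a link, $w$ and $\gamma$ pass from their final values in one stage to their initial values in the next. For $z\le z_0$ they are $\sqrt{z_0}$ and $0$. For $z\ge z_J$ they are $\sqrt K$ and $a_J$. The support of $D$ lies in $\|y\|\le K/2$.

Let $\psi$ be smooth, with $-1\le\psi'\le0$, $\psi'=-1$ on $[0,5]$ and $\psi=0$ on $[6,\infty)$. Put $\Psi_w(y)=w\psi(\sqrt{1+\|y\|^2}/w)$ and

$$\begin{aligned}g={}&b-D+(3K-z)_+^2+(z-\bar z)_+^2+(\|y\|-K)_+^2\\&-\theta_0(z)\Psi_K(y)-\theta_1(z)\Psi_{\sqrt K}(y-a_J)+\text{const}.\end{aligned}$$

Here $\theta_0$ decreases smoothly from $1$ to $0$ on $[3K,z_0]$, with $|\theta_0'|\le1/(24K)$ and $|\theta_0''|\lesssim K^{-2}$. The function $\theta_1$ passes from $0$ to $1$ on $[z_J,\bar z]$. Choose the non-random constant so that $g$ vanishes at $x^*=(Z,a_J)$. Then, within distance $\lambda/2$ of $x^*$,

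$$g=(z-Z)^2+\sqrt{1+\|y-a_J\|^2}-1.\tag{7}$$

The gradient of $g$ is $O(1)$-Lipschitz. Since $D\le2b$,

$$g\ge b(\bar z)-b(z)+\lambda^2/4+(z-\bar z)_+^2+(3K-z)_+^2-6K\theta_0 .$$

We have $6K\theta_0\le(b(z_0)-b(z))_+$, and $b'\gtrsim(\bar z-z)/K$ on $[z_0,\bar z]$. Hence

$$g\gtrsim(z-Z)^2/K.\tag{8}$$

2\. *Obtaining condition* (C). We claim that at every point

$$\text{either }\ \|\nabla g\|^2\gtrsim g/K,\quad\text{or }g\text{ is rising}.\tag{9}$$

First let $z\le z_0$. If $z\le3K$, the radial derivative is $\gtrsim1$ for $\|y\|\ge1$, while $\partial_zg\le-1$ for $\|y\|\le1$. If $z\ge3K$, then $\partial_zg$ differs from $1-2T_w$ by at most $1/4$, and (3) applies. Thus $\|\nabla g\|\gtrsim1$. If $W$ is the sum of the three quadratic terms, then $g\lesssim K+W$ and $\|\nabla g\|\ge2\sqrt W-C\sqrt K$. The first alternative follows.

Next consider stage $p$, its link, or, for $p=J$, the interval $[z_J,\bar z]$. Use Lemma 2 on the stage and the calculation of Lemma 1 elsewhere, noting that $\theta_1'\Psi_{\sqrt K}=o(\lambda)$. Where $2b-D\ge\lambda_p^2K$, the function is rising. At the other points $g\lesssim\lambda_p^2K$ and $\|\nabla g\|\gtrsim\lambda_p$.

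Finally let $z\ge\bar z$. If $\|y-a_J\|\le1$, then $\|\nabla g\|^2\gtrsim g$. Otherwise either $D=0$ and $\partial_zg\ge0$, or the radial derivative about $a_J$ is $\gtrsim1$ and $\partial_zg\ge-1$. This proves (9).

For a small absolute constant $c_1>0$, put

$$F=g+c_1(z-Z)\sqrt{g/K}.$$

By (8), $F\asymp g$ and

$$\nabla F=\alpha\nabla g+c_1\sqrt{g/K}\,(1,0),\qquad\tfrac12\le\alpha\le\tfrac32 .$$

Either alternative in (9) now gives

$$\|\nabla F\|^2\gtrsim F/K.\tag{10}$$

Since $g\ge0$ has an $O(1)$-Lipschitz gradient, $\|\nabla g\|^2\lesssim g$. Differentiating once more and using (8), we see that $\nabla F$ is also $O(1)$-Lipschitz. The only stationary point of $F$ is $x^*$.

3\. *Repetition.* Suppose that on an annulus with radii $L,2L$ two functions have size $O(L^2)$, gradient $O(L)$, second derivatives $O(1)$ and radial derivative $\gtrsim L$. Add $CL^2$ to the outer function so that it exceeds the inner one. Interpolation with an increasing radial weight then preserves all four properties.

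Apply this to $\|x-x^*\|^2$ and $F$ on $\lambda/4\le\|x-x^*\|\le\lambda/2$, using (7). Apply it again to the resulting function and $\|x\|^2$ on $200K\le\|x\|\le400K$, where the quadratic terms dominate. We obtain a function $\tilde F$ with an $O(1)$-Lipschitz gradient which satisfies (10). It equals $\|x-x^*\|^2$ in the ball $\|x-x^*\|\le\lambda/4$, and equals $\|x\|^2+C_1K^2$ for $\|x\|\ge400K$. Having no other stationary point, it is at least $\lambda^2/16$ outside the small ball.

Take independent copies $\tilde F_1,\dots,\tilde F_M$, and put $\mu=\lambda/(1600K)$. Define $f_M=\tilde F_M$, $d_M=0$, and

$$f_j(x)=\begin{cases}\mu^2f_{j+1}\big((x-x_j^*)/\mu\big),&\|x-x_j^*\|\le\lambda/4,\\ \tilde F_j(x)+d_j,&\text{otherwise},\end{cases}$$

where $d_j=\mu^2(C_1K^2+d_{j+1})\lesssim\lambda^2$. Values and gradients agree on the spheres. Thus $f=f_1$ satisfies (A)–(C) with $R\lesssim1$ and $r\gtrsim1/K$. It has a unique minimum point, and $f^*=0$. At $x^0=(3K,0)$ we have $f(x^0)\asymp K$.

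4\. *Applying Theorem 1.* Number the leaves consecutively, from zero, through all stages and copies. Reveal $a_p$ at the start of the link leading to it. Add one last index at which everything is revealed.

For $i\ge1$, let $S_i$ be the union of the closed supports of the terms which become known between leaves $i-1$ and $i$. When $a_J$ is revealed, these include the last tube and the last $\Psi$ term, and hence the ball containing the next copy. Outside the later sets $S_j$, the value and gradient of $f$ are computed from known terms. This supplies the provisional answers.

To verify (2), let leaf $i$ lie in stage $p$ of copy $j$, and use the coordinates of that copy. Suppose $x$ is a distance $\ell$ ahead of the leaf, in the units of $D_p$. If the last term containing $x$ belongs to this stage, then $\nu(x)-i\le\ell+1$ by Lemma 2(c). The terms covered by Lemma 3 therefore contribute $O(\Lambda)$ to (2), where $\Lambda$ is taken with $\sigma\asymp K^{1.1}$.

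For the remaining terms, divide each link into two halves according to which end has weight at least $1/2$ in $\gamma$. The rest of the end tube and the first half of the next link are displaced by the last slope of $D_p$. They contain $x$ with probability

$$\lesssim(\omega/(\varepsilon\rho))^m\lesssim K^{-6/5}.$$

Each later cross-section is displaced by some unrevealed $a_{p'}$, with coefficient at least $1/2$. By Lemma 2(b), it contains $x$ with probability

$$\lesssim K^{0.825(m-1)-m}+(\lambda\sqrt K)^{-m}\lesssim K^{-6/5}.$$

In particular, $x$ lies in $n$ further nested balls with probability at most $(CK^{-6/5})^n$. Each copy has $O(K\ln K)$ leaves, so all these terms contribute $O(1)$. Hence (2) holds with $B\lesssim\Lambda$.

If $\nu(x)\le i$, then $x$ avoids the valleys of all later stages. By (8) and the construction of $f$,

$$f(x)\gtrsim\mu^{2(j-1)}\lambda_p^2K\gtrsim Ke^{-Ci/K}.$$

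The last inequality holds because each stage has $\gtrsim K$ leaves and $\ln(1/\mu)\lesssim J$. Choose $M$ sufficiently large in terms of $\delta$. For $\delta\le\delta_0$, every point with $f(x)\le\delta f(x^0)$ then has $\nu(x)\gtrsim K\ln(1/\delta)$.

Count the output of a method as one more examined point. If the method succeeds with probability at least $1/2$, Theorem 1 gives

$$N+1\gtrsim K\Lambda^{-1}\ln(1/\delta).$$

Take $K=\kappa/C$ and multiply $f$ by a suitable constant. This proves the theorem for $d=6,7$. For larger $d$, add the squared norm of the remaining coordinates before this normalisation. ∎

The theorem limits the ratio of the geometric progression in Polyak's estimate, whatever method is used.

**Corollary 1.** *Let $\kappa\ge\kappa_0$. Suppose that, for all functions satisfying (A)–(C) and all $n$, a method produces after $n$ evaluations a point $x^n$ with*

$$\mathbf E[f(x^n)-f^*]\le C_0q^n[f(x^0)-f^*],\qquad0<q<1,$$

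*where $C_0$ may depend on $d,R,r$. Then $q\ge1-C/\kappa$ if $d\ge7$, and $q\ge1-C(\ln\ln\kappa)^6/\kappa$ if $d=6$.*

Indeed, Markov's inequality gives $N_d(\kappa,\delta)\le1+\ln(2C_0/\delta)/\ln(1/q)$. Let $\delta\to0$ and use $1-q\le\ln(1/q)$.

**Corollary 2.** *Consider functions on $\mathbb R^6$ with a $1$-Lipschitz gradient and $f(x^0)-f^*\le1$. For sufficiently small $\eta$, finding a point with $\|\nabla f\|\le\eta$ with probability at least $1/2$ requires, in the worst case,*

$$\gtrsim\eta^{-2}\big(\ln\ln(1/\eta)\big)^{-6}$$

*evaluations. This holds even when $f$ has exactly one stationary point.*

To see this, rescale the functions constructed for $\delta=\delta_0$ so that $R=1$, $r=1/\kappa$ and $1\lesssim f(x^0)-f^*\le1$. By (C), a point with $\|\nabla f\|\le\eta$ has $f-f^*\le\kappa\eta^2/2$. It remains to take $\kappa$ equal to a small constant multiple of $\eta^{-2}$.

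We close with the lower dimensions. According to [9], for $d\le5$ randomisation saves a positive power of $1/\eta$ in the search for a point with small gradient. Under (C), a point with $\|\nabla f\|^2\le r\Delta$ has $f-f^*\le\Delta/2$, so this saving becomes a power of $\kappa$ in the cost of halving a known error bound $\Delta$. Six is thus the first dimension in which a lower bound nearly linear in $\kappa$ is possible. We have not determined whether the factor $(\ln\ln\kappa)^6$ can be removed there.
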